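# How to Schedule Queries in PAC Learning with Query Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiclass PAC learning with query feedback, the learner asks one yes/no question from a fixed family about the label of each example. Hutton, Melrod and Shao placed the number of questions needed between $\Omega(D/\varepsilon)$ and $\widetilde O(D^2/\varepsilon)$, where $D$ is the query dimension. We ask how the questions should be divided among the examples when the division, or *schedule*, is fixed in advance. We show that the harmonic schedule, which gives the $t$-th example a share proportional to $1/t$, learns every class under every query family with $\widetilde O(D/\varepsilon)$ questions. This is optimal for every non-trivial class, up to factors polylogarithmic in the number of labels and the inverse failure probability. We then characterize, up to logarithmic factors, all schedules that learn every class of a given dimension. Order matters: every nondecreasing schedule, including the reversed harmonic one, needs $\widetilde\Omega(D^2/\varepsilon)$ questions in the worst case.

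## 1 Introduction

In PAC learning with query feedback, introduced by Hutton, Melrod and Shao [HMS26], a multiclass learner does not see the labels of its training examples. For each example it picks a set of labels from a fixed family $\mathcal Q$ and is told whether the true label belongs to that set. They define a query dimension $D$, prove that $\Omega(D/\varepsilon)$ queries are necessary, and give an algorithm that uses $\widetilde O(D^2/\varepsilon)$.

Their protocol spreads the queries evenly, one to each example. Often it is the queries that cost money, and nothing forces this division. Suppose that a laboratory can afford a fixed number of assays on specimens that arrive over time and cannot be stored. Its study protocol must state in advance how many assays each specimen will receive. It could test many specimens once, test fewer of them thoroughly, or change its effort as the study proceeds.

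Formally, a *schedule* is a sequence $\mathbf k=(k_1,\dots,k_T)$ of positive integers, with *budget* $|\mathbf k|=\sum_t k_t$. In round $t$ the learner sees a fresh random instance and asks up to $k_t$ adaptive queries about its label. It cannot return to an earlier round or save unused queries. The model of [HMS26] is the schedule $(1,\dots,1)$. We study the following question.

> *How should a budget of queries be divided among the examples, and which schedules suffice to learn every class of a given query dimension?*

## 2 Overview and Main Results

We call a hypothesis class together with a query family a *pair*. We write $K$ for the number of labels and $\delta$ for the failure probability. As in [HMS26], the tilde hides factors polylogarithmic in $K$ and $1/\delta$ only.

**The optimal budget.** The *harmonic schedule* of length $T$ is
$$
k_t=\min\{2K,\lceil T/t\rceil\},\qquad 1\le t\le T .
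$$
It asks $O(\log K)$ queries per example on average.

**Theorem 2.1 (Optimal budget, informal).** *For every non-trivial pair of query dimension $D$, the least budget of a schedule that learns it is $\widetilde\Theta(D/\varepsilon)$. A harmonic schedule attains this bound.*

Thus the query dimension characterizes the optimal budget class by class, and the same shape of schedule is nearly optimal for all classes.

**Staircases.** The next definition describes which other schedules work.

**Definition 2.2 (Staircase).** Let $n$ be a power of two and let $M>0$. An *$(n,M)$-staircase* in $\mathbf k$ consists of disjoint intervals of rounds $I_n,I_{n/2},\dots,I_{s^*}$, occurring in this order, where $s^*\in\{1,2,4,\dots,n\}$. They must satisfy two conditions.

1. For each $s>s^*$, the *step* $I_s$ contains at least $M/s$ rounds with $k_t\ge s$.
2. The *landing* $I_{s^*}$ satisfies $\sum_{t\in I_{s^*}}\min\{k_t/s^*,1\}\ge M$.

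We call $s$ the *height* of $I_s$. A step can be built from about $M$ queries, while a landing of height $s^*$ needs $Ms^*$. Each step therefore halves the price of the landing.

**Theorem 2.3 (Characterization of schedules, informal).** *A schedule that contains an $(n,M)$-staircase, for suitable $n=\widetilde O(D)$ and $M=\widetilde O(D/\varepsilon)$, learns every pair of dimension at most $D$. Conversely, for every sufficiently large $D$ there is a single pair of dimension at most $D$ that is learned only by schedules containing such a staircase with $n=\widetilde\Omega(D)$ and $M=\widetilde\Omega(D/\varepsilon)$.*

**The order of the rounds.** The hard pair has $\log K=O(\log^3D)$. On it, every nondecreasing schedule needs budget $\widetilde\Omega(D^2/\varepsilon)$. So the harmonic schedule loses a factor of nearly $D$ when it is run backwards, and so does every constant schedule. In particular, the improvement in Theorem 2.1 is impossible with one query per example.

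### 2.1 Overview of the proofs

**Lower bound.** The instances are the leaves of a binary tree, and every node has a secret key. The label of a leaf encodes the keys of its ancestors. Reading the key of a node with $s$ leaves requires about $s$ queries at a single leaf. These queries work only if they quote the keys higher up as passwords. The learner must therefore descend the tree, making about $n/s$ visits of length $s$ at each level, and this produces the steps. It can instead accumulate $s$ queries at individual leaves through many short visits, and this produces the landing. The dimension is only $\widetilde O(n)$, because one complete label reveals all the keys above it.

**Upper bound.** The learner keeps a list of candidate labels at each instance. We measure a list by the number $s$ of queries needed to identify its members, and each step halves $s$.

To do so, we split each list into a part that is easy to identify and a part whose large subsets are all hard to identify. The query dimension then shows that $\widetilde O(D/(s\varepsilon))$ labeled examples suffice to halve the size of the hard part. A round with $s$ queries supplies one such example.

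These examples can be wrong. If the true label has already been discarded, the queries may point to another label. Losing a constant factor in the error at each step would cost a power of $D$ overall. We therefore give a list learner whose new error is a small fraction of the corruption rate (Lemma 6.5). On the landing we finish with a several-query version of the algorithm of [HMS26].

## 3 Related Work

**Query and bandit feedback.** The closest work is [HMS26]. It obtains a bound linear in $D$ for balanced query families and leaves the general case open. We use its dimension, its query distributions and its linear lower-bound argument.

For singleton queries, Hanneke, Meng, Moran and Shaeiri [HMMS26a] obtain the linear bound with a cascade of list learners. Our descent adapts their trade-off between list size and list dimension. In their setting, a single guess from a list of $s$ labels containing the truth returns a certified label with probability $1/s$, so one query per example suffices. A general query gives no such certificate.

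**List learning.** We use one-inclusion prediction [HLW94] in its list form [CP23]. Its analysis rests on the polynomial argument of [HMMS26b] and the density bound of Pabbaraju [Pab26]. Appendix A repeats their arguments for list sizes that vary with the instance.

Cohen et al. [CEH+25] introduced the goal of covering a comparator's correct labels by a learned list; see also [Pab26, LHJG26]. Their lists combine about as many predictors as there are examples, whereas we can afford only polylogarithmically many. Running a realizable learner on all subsamples is an idea of Hopkins et al. [HKLM22].

**Uneven annotation.** Hu et al. [HLAR19] study repeated yes/no questions about an example, and Zhang, Gong and Choi [ZGC21] study uneven annotation budgets. Both studies are empirical. Our hard pair uses standard additive secret sharing, and its password-protected queries are in the spirit of cheat sheets [ABK16].

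## 4 Model

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $\mathcal Q\subseteq2^{\mathcal Y}$, with $K=|\mathcal Y|\ge2$. Put
$$
\kappa:=\lceil\log_2(2K)\rceil .
$$
We make the usual measurability assumptions, which are automatic for countable $\mathcal X$.

A distribution $\mathcal D$ on $\mathcal X$ and a target $h^*\in\mathcal H$ are unknown. In round $t$ of a schedule $\mathbf k$, the learner receives an independent $x_t\sim\mathcal D$. It adaptively chooses up to $k_t$ sets $A\in\mathcal Q$ and observes $\mathbf 1\{h^*(x_t)\in A\}$ for each. After the last round it outputs $\widehat h:\mathcal X\to\mathcal Y$.

**Definition 4.1.** The schedule $\mathbf k$ *$(\varepsilon,\delta)$-learns* $(\mathcal H,\mathcal Q)$ if some randomized learner following it achieves $\mathcal D\{\widehat h\ne h^*\}\le\varepsilon$ with probability at least $1-\delta$, for every $\mathcal D$ and $h^*$.

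## 5 Combinatorial Dimension

### 5.1 The query dimension

We recall the definitions of [HMS26]. A decision tree with queries from $\mathcal Q$ divides a set $C\subseteq\mathcal Y$ into *cells*, according to the leaf each label reaches. For $|C|\ge2$, the *refinement cost* is
$$
\rho(C):=\min\ \text{depth}\cdot\frac{|C|-1}{\#\text{cells}-1},
$$
minimized over trees with at least two cells on $C$. Singletons have cost zero. The *identification depth* $\tau(C)$ is the least depth of a tree whose cells are all singletons, with $\tau(\varnothing)=0$. Note that $\rho(C)\le\tau(C)$.

Let $W$ be a set of functions on a finite set $S\subseteq\mathcal X$, and let $x\in S$. An *$x$-line* of $W$ is the set of values at $x$ of those members that agree with a given member off $x$. A *witness* is a nonempty $W\subseteq\mathcal H|_S$. Let $r_x(W)$ be the least refinement cost of its $x$-lines. The *query dimension* is
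$$
D:=\sup_{S,W}\ \sum_{x\in S}r_x(W).
$$
The pair is *non-trivial* if the supremum is finite and attained with $|S|\ge2$. If $D<1$ there is only one hypothesis, so we assume $1\le D<\infty$ throughout.

**Fact 5.1 ([HMS26, Sections 5, 6.1 and B.4]).** *Let $C\subseteq\mathcal H(x):=\{h(x):h\in\mathcal H\}$ be nonempty.*

*(a) Any two labels of $C$ are separated by a query, and $\rho(C)\le\min\{D,|C|-1\}$.*

*(b) If all nonempty subsets of $C$ have refinement cost at most $\sigma$, then $\tau(C)\le\sigma\sum_{j<|C|}1/j\le\kappa\sigma$.*

*(c) If $|C|\ge2$ and $\tau(C)\le s$ for an integer $s$, there is a distribution $\lambda$ on $\mathcal Q$ with the following property. For each $y\in C$, at most half of the labels $y'\in C$ satisfy $\Pr_{A\sim\lambda}[A\text{ separates }y,y']\le1/(2s)$.*

*(d) The DS dimension of $\mathcal H$ is at most $D$.*

In particular, $\tau(\mathcal H(x))\le\min\{K,\kappa D\}$. Moreover, for $C,C'\subseteq\mathcal H(x)$,
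$$
\tau(C\cup C')\le\tau(C)+\tau(C')+1. \tag{5.1}
$$
Indeed, running both trees leaves at most two candidates, and one more query separates them.

### 5.2 Easy and hard labels

**Lemma 5.2 (Splitting a list).** *Let $C\subseteq\mathcal H(x)$ and $\sigma\ge1$. There is a partition $C=E\sqcup G$ such that $\tau(E)\le\kappa\sigma$, the set $G$ is empty or has more than $\sigma$ labels, and*
$$
\rho(L)\ge\frac{\sigma(|L|-1)}{2|G|}\qquad\text{for all nonempty }L\subseteq G .
$$

*Proof.* Remove from $C$ subsets $G_1,G_2,\dots$ of refinement cost at least $\sigma$ for as long as possible. Let $G$ be their union and $E$ the remainder. Fact 5.1(b) bounds $\tau(E)$, and Fact 5.1(a) gives $|G_j|>\sigma$.

By the definition of $\rho$, a tree of depth $t\ge1$ has at most $1+t|G_j|/\sigma\le2t|G_j|/\sigma$ cells on $G_j$. It therefore has at most $2t|G|/\sigma$ cells on any $L\subseteq G$. Substituting this into the definition of $\rho(L)$ proves the claim. ∎

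### 5.3 List dimension

A *pattern family* $\mathcal F$ is a set of functions with finite domains that is closed under restriction and takes at most $K$ values at each instance. Write $\mathcal F_S$ for its members with domain $S$.

Let $\ell$ assign a positive integer to each instance. An *$\ell$-box* on $S$ is a nonempty set of functions on $S$ in which, for every $x\in S$, all $x$-lines have more than $\ell(x)$ labels. Let $\dim_\ell\mathcal F$ be the supremum of $|S|$ such that $\mathcal F_S$ contains an $\ell$-box. For $\ell\equiv1$ this is the DS dimension. Fixing the value at one coordinate of a box leaves a box on the other coordinates, so by induction
$$
|W|\ge\prod_{x\in S}(\ell(x)+1)\qquad\text{for every $\ell$-box $W$ on }S. \tag{5.2}
$$

**Lemma 5.3 (after [HMMS26b, Pab26]).** *Suppose that $\dim_\ell\mathcal F\le d$.*

*(a) For every finite $S$,*
$$
|\mathcal F_S|\le\sum_{I\subseteq S,\ |I|\le d}K^{|I|}\prod_{x\in S\setminus I}\ell(x).
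$$

*(b) There is a rule assigning lists $\Lambda_f(x)$ of size at most $\ell(x)$ to each function $f$ with finite domain, with the following property. Let $g$ be any labeling, $Z$ any set of instances, and $X_1,\dots,X_m,X$ an i.i.d. sample. Let $f$ and $f^+$ be the restrictions of $g$ to $Z\cap\{X_1,\dots,X_m\}$ and $Z\cap\{X_1,\dots,X_m,X\}$. Then*
$$
\Pr\bigl[f^+\in\mathcal F,\ X\in Z,\ g(X)\notin\Lambda_f(X)\bigr]\le\frac d{m+1}.
$$

The proof is in Appendix A. Let $\mathcal F^b$ be the family of $\mathcal Y$-valued functions that belong to $\mathcal F$ after at most $b$ points are deleted from their domain.

**Lemma 5.4.** *If $\dim_\ell\mathcal F\le d$, then $\dim_{4\ell}\mathcal F^b\le\kappa(b+d)$.*

*Proof.* Sum Lemma 5.3(a) over the deleted set $B$ and the values on it. There are at most $2^{|S|}2^{b+d}$ pairs $(B,I)$, so
$$
|\mathcal F^b_S|\le2^{|S|}(2K)^{b+d}\prod_{x\in S}\ell(x).
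$$
By (5.2), a $4\ell$-box on $S$ has at least $4^{|S|}\prod_{x\in S}\ell(x)$ members. Hence $2^{|S|}\le(2K)^{b+d}$. ∎

## 6 Algorithm and Analysis

We now state the results formally.

**Theorem 6.1 (Staircases suffice).** *There is an absolute constant $c\ge2$ such that, for every pair and all $\varepsilon,\delta\in(0,1/2)$, a schedule $(\varepsilon,\delta)$-learns the pair whenever it contains an $(n,M)$-staircase with*
$$
n\ge\min\{K,\kappa D\},\qquad M\ge\frac{\kappa^cD\ln(1/\delta)}{\varepsilon}.
$$

**Theorem 6.2 (Staircases are necessary).** *For every power of two $n$ there is a pair $(\mathcal H_n,\mathcal Q_n)$ with*
$$
\log K=O(\log^3(2n)),\qquad D=O(n\log^3(2n)),
$$
*such that, for $\varepsilon\le1/32$ and $\delta<1/2$, every schedule that $(\varepsilon,\delta)$-learns it contains an $(n,M)$-staircase with*
$$
M=\frac{n}{64\,\varepsilon\log_2(2n)}.
$$

These two theorems give Theorem 2.3. The next corollary is Theorem 2.1.

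**Corollary 6.3 (Optimal budget).** *Let $\varepsilon,\delta\le1/8$. Every pair is $(\varepsilon,\delta)$-learned by a harmonic schedule of budget $O(\kappa^{c+1}D\ln(1/\delta)/\varepsilon)$. If the pair is non-trivial, every schedule that $(\varepsilon,\delta)$-learns it has budget at least $D/(128\varepsilon)$.*

**Corollary 6.4 (Order matters).** *Suppose that $\mathbf k$ is nondecreasing, or that $k_t<n$ for all $t$. If $\mathbf k$ learns $(\mathcal H_n,\mathcal Q_n)$ with $\varepsilon\le1/32$ and $\delta<1/2$, then*
$$
|\mathbf k|\ge\frac{n^2}{64\,\varepsilon\log_2(2n)}.
$$

### 6.1 Proof of the upper bound

For lists $C(x)\subseteq\mathcal H(x)$, possibly empty, define their *depth* as $\max_x\tau(C(x))$ and their *loss* as $\mathcal D\{x:h^*(x)\notin C(x)\}$. Fix
$$
N:=100\kappa^2,\qquad\theta:=\frac1{100N^4},\qquad\eta:=\frac\varepsilon4 .
$$
Let $s_0$ be the least power of two that is at least $4\kappa^2/\theta$. Let $n_0$ be the least power of two that is at least $\min\{K,\kappa D\}$. Then $s_0=\kappa^{O(1)}$ and $n_0\le\min\{n,2\kappa D,2^{\kappa-1}\}$.

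> **Algorithm 1: Descending a staircase**
>
> 1. Start with $C(x)=\mathcal H(x)$.
> 2. On each step of height $s$ with $s_0<s\le n_0$, reduce the depth of the lists from $s$ to $s/2$ using Lemma 6.6.
> 3. On the landing, turn the lists into a classifier using Lemma 6.7.

The final learner takes a plurality vote of $O(\log(1/\delta))$ copies run on disjoint rounds.

**Learning lists from corrupted labels.** The first lemma tolerates corruption rate $\eta$ and loses only $\eta/N$ of the uncorrupted mass.

**Lemma 6.5.** *Fix sets $G(x)\subseteq\mathcal Y$. Let $\mathcal F$ consist of the restrictions of each $h\in\mathcal H$ to finite sets on which $h(x)\in G(x)$. Suppose that $\dim_\ell\mathcal F\le d$ for an integer $d\ge1$.*

*From $O(N^{11}d/\eta)$ examples labeled by a function $g$, one can compute lists $\mu(x)\subseteq G(x)$ with $|\mu(x)|\le25N^4\ell(x)$. If $\mathcal D\{g\ne h^*\}\le\eta$, then with probability at least $1-5/N$,*
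$$
\mathcal D\{x:g(x)=h^*(x)\in G(x)\setminus\mu(x)\}\le\eta/N .
$$

*Proof.* We use three independent samples.

*A first list.* Draw $\lceil d/\eta\rceil$ examples and put $b=2Nd$. Let $\mathcal E$ be the event that fewer than $b$ of them have $g\ne h^*$. The expected number of such examples is at most $2d$, so $\Pr[\mathcal E]\ge1-1/N$.

Apply Lemma 5.3(b) to $\mathcal F^b$, with list sizes $4\ell$ and $Z=\{x:g(x)\in G(x)\}$. Call the resulting lists $\mu_0$, and put
$$
U:=\{x:g(x)\in G(x)\setminus\mu_0(x)\}.
$$
On $\mathcal E$ we have $f^+\in\mathcal F^b$ for every test point. By Lemma 5.4, $\dim_{4\ell}\mathcal F^b\le3N^2d$, so $\mathbf E[\mathbf 1_{\mathcal E}\mathcal D(U)]\le3N^2\eta$. Thus $\mathcal D(U)\le3N^3\eta$ except with probability $2/N$. Condition on such a first sample. The learner can tell whether a labeled example lies in $U$.

*A finite set of candidates.* Draw $\lceil2N^2d/\eta\rceil$ examples, and let $S$ be the set of those in $U$. Then $\mathbf E|S|\le9N^5d$, so $|S|\le9N^6d$ except with probability $1/N$. Using the rule of Lemma 5.3(b) for $\mathcal F$, form
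$$
\mathcal L:=\{\Lambda_{g|_{S'}}:S'\subseteq S\}.
$$
Let $Z^*=\{x\in U:g(x)=h^*(x)\}$ and $\Lambda^*=\Lambda_{g|_{S\cap Z^*}}\in\mathcal L$. Every restriction of $g$ to a finite subset of $Z^*$ belongs to $\mathcal F$. By Lemma 5.3(b) and Markov's inequality, except with probability $1/N$,
$$
\mathcal D\{x\in Z^*:g(x)\notin\Lambda^*(x)\}\le\gamma:=\frac{\eta}{2N}. \tag{6.1}
$$

*Greedy covering.* Start from $\mu=\mu_0$. Define the *gain* of $\Lambda\in\mathcal L$ as $\mathcal D\{x\in U:g(x)\in\Lambda(x)\setminus\mu(x)\}$. Repeat the following at most $R=24N^4$ times. Estimate all gains on a fresh sample. If some estimate is at least $\gamma/2$, replace $\mu$ by its pointwise union with that candidate. Otherwise stop.

Use $O(\gamma^{-1}(N^6d+\log(RN)))=O(N^7d/\eta)$ examples per iteration. By the multiplicative Chernoff bounds, the following holds in all iterations except with probability $1/N$: gains at least $\gamma$ have estimates at least $\gamma/2$, and gains at most $\gamma/4$ have estimates below $\gamma/2$.

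Each addition then covers more than $\gamma/4$ of new mass in $U$. Since $R\gamma/4=3N^3\eta$, there are fewer than $R$ additions, and the procedure stops with all gains below $\gamma$. Applying this to $\Lambda^*$ and using (6.1), the uncovered mass of $Z^*$ is at most $2\gamma=\eta/N$.

Finally, intersect $\mu(x)$ with $G(x)$. Its size is always at most $(4+R)\ell(x)\le25N^4\ell(x)$. The total number of examples is $O(N^{11}d/\eta)$. ∎

**Taking a step.** We combine this learner with the splitting lemma.

**Lemma 6.6 (Halving the depth).** *Let $s_0\le s\le2\kappa D$, and let the lists $C$ have depth at most $s$. Using at most $\kappa^{O(1)}D/(s\eta)$ rounds with $s$ queries each, one can compute lists $C'(x)\subseteq C(x)$ of depth at most $s/2$. If the loss of $C$ is at most $\eta$, then the loss increases by at most $\kappa\eta/N$, except with probability $5\kappa/N$.*

*Proof.* Fix an identification tree of depth at most $s$ for each $C(x)$. Let $g(x)$ be the label of $C(x)$ that reaches the same leaf as $h^*(x)$, or a fixed default label if there is none. One round yields an example labeled by $g$. Also, $g(x)=h^*(x)$ whenever $h^*(x)\in C(x)$.

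Put $\sigma=s/(4\kappa^2)$, so that $1/\theta\le\sigma\le D$. Let $P_0=C$. For $j=1,\dots,\kappa$, we construct $P_j$ from $P_{j-1}$ as follows.

Split $P_{j-1}(x)=E_j(x)\sqcup G(x)$ by Lemma 5.2, and set $\ell(x)=\max\{1,\lceil\theta|G(x)|\rceil\}$. Every subset of $G(x)$ with more than $\ell(x)$ labels has refinement cost at least $\theta\sigma/2$. An $\ell$-box on $S$ in the family $\mathcal F$ of Lemma 6.5 is therefore a witness of total cost at least $|S|\theta\sigma/2$. Hence
$$
\dim_\ell\mathcal F\le d:=\left\lceil\frac{2D}{\theta\sigma}\right\rceil\le\kappa^{O(1)}\frac Ds .
$$
Let $P_j$ be the output of Lemma 6.5 on fresh examples. If $G(x)\ne\varnothing$, then $\theta|G(x)|>\theta\sigma\ge1$, so $\ell(x)\le2\theta|G(x)|$. Consequently, for every $x$,
$$
|P_j(x)|\le50N^4\theta|G(x)|\le\tfrac12|P_{j-1}(x)| .
$$

Since $2^\kappa>K$, every $P_\kappa(x)$ is empty. Output $C'(x)=\bigcup_jE_j(x)$. By (5.1), its depth is at most $\kappa(\kappa\sigma+1)\le2\kappa^2\sigma=s/2$.

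If $h^*(x)\in C(x)\setminus C'(x)$, then $g(x)=h^*(x)\in G(x)\setminus P_j(x)$ in some iteration. Summing the guarantee of Lemma 6.5 over the iterations bounds the new loss. ∎

**Using the landing.** The next lemma extends the list-halving procedure of [HMS26] to several queries per example.

**Lemma 6.7.** *Let the lists have depth at most $s$, where $s\le2^{\kappa-1}$ is a power of two. Suppose that a set of rounds satisfies*
$$
\sum_t\min\{k_t/s,1\}\ge M_1:=2002\,\kappa^4D/\eta .
$$
*Using these rounds, one can compute a classifier whose error exceeds the loss of the lists by at most $\eta/2$, with probability at least $19/20$.*

*Proof.* Round each $\min\{k_t,s\}$ down to a power of two. At most $\kappa$ values occur, so some $k\le s$ occurs at least $M_1s/(2\kappa k)$ times. This provides $\kappa$ stages, each consisting of
$$
m:=\left\lceil\frac{1000\,\kappa^2sD}{k\eta}\right\rceil
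$$
rounds with $k$ queries.

For $\mathbf A\in\mathcal Q^k$, let $\mathbf A(y)\in\{0,1\}^k$ be the vector of responses of the label $y$. Consider the functions $(x,\mathbf A)\mapsto\mathbf A(h(x))$ for $h\in\mathcal H$. They take at most $K$ values at each input. By Fact 5.1(d) and Lemma 5.3(a), the number of their patterns on $p$ inputs is at most
$$
\sum_{u\le D}\binom puK^u\le(2K)^D(3/2)^p .
$$
Comparing this with the lower bound $2^p$ from (5.2), their DS dimension is at most $3\kappa D$.

In one stage, let $\lambda_x$ be the distribution of Fact 5.1(c) for the current list $C(x)$. If $|C(x)|\le1$, choose $\lambda_x$ arbitrarily and leave that list unchanged. At each sampled $x$, ask $\mathbf A\sim\lambda_x^k$. Lemma 5.3(b), with $\ell\equiv1$, gives a response predictor $\psi$ with expected error at most $3\kappa D/m$. Define
$$
e_x(y):=\Pr_{\mathbf A\sim\lambda_x^k}[\psi(x,\mathbf A)\ne\mathbf A(y)].
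$$
Choose $y_x\in C(x)$ minimizing $e_x$. Keep the labels that a query from $\lambda_x$ separates from $y_x$ with probability at most $1/(2s)$. This at least halves every list with two or more labels.

If the target is newly discarded at $x$, then
$$
2e_x(h^*(x))\ge\Pr_{\mathbf A}[\mathbf A(y_x)\ne\mathbf A(h^*(x))]\ge1-\Bigl(1-\frac1{2s}\Bigr)^k\ge\frac k{4s}.
$$
The expected new loss over all stages is therefore at most $\kappa\cdot(8s/k)\cdot(3\kappa D/m)\le\eta/40$. At the end each list has at most one label. Output that label, or an arbitrary one if the list is empty. Markov's inequality completes the proof. ∎

**Completing the proof.**

*Proof of Theorem 6.1.* Run $J=O(\ln(1/\delta))$ copies of Algorithm 1. For $c$ large enough, the $M/s$ rounds guaranteed by a step of height $s$ suffice to apply Lemma 6.6 to all copies.

On reaching the landing, the lists have depth at most $s':=\min\{n_0,\max\{s^*,s_0\}\}$. Since $s'\le s_0s^*$,
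$$
\sum_{t\in I_{s^*}}\min\{k_t/s',1\}\ge M/s_0\ge J(M_1+1),
$$
again for $c$ large enough. Each term is at most one, so the landing can be cut into $J$ parts that each satisfy Lemma 6.7. All rounds are assigned to copies in advance, so the copies are independent.

Each copy takes at most $\kappa$ steps. By induction over the steps, its loss stays at most $\kappa^2\eta/N=\eta/100$, except with probability $5\kappa^2/N=1/20$. By Lemma 6.7, its final error is at most $\eta$ with probability at least $9/10$.

By Hoeffding's inequality, with probability at least $1-\delta$, at least $4J/5$ copies have error at most $\eta$. Wherever the plurality vote is wrong, at least $3J/10$ of these copies are wrong. The error of the vote is then at most $10\eta/3<\varepsilon$. ∎

### 6.2 Proof of the lower bound

**The hard pair.** Write $n=2^\nu$, and put
$$
\beta:=\frac1{32(\nu+1)},\qquad w:=\lceil\log_2(2n/\beta)\rceil,\qquad q:=2n^2/\beta .
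$$
A label $y$ has *layers* $i=0,\dots,\nu$. Layer $i$ consists of $w$ pairs $(a_{i,p},u_{i,p})\in[2^i]\times\mathbb Z_q$, for $p\in[w]$. We call $u_{i,p}$ a *share* and $a_{i,p}$ its *location*, and we define
$$
\operatorname{key}_i(y):=\sum_{p=1}^wu_{i,p}\in\mathbb Z_q .
$$
Thus $\log_2K=w\sum_{i=0}^\nu(i+\log_2q)=O(\log^3(2n))$.

The instances are $1,\dots,n$ and an anchor $x_0$. For $x\in[n]$, let $B_i(x)$ be the dyadic interval of length $2^i$ containing $x$. The class $\mathcal H_n$ consists of all $h$ that give the anchor a fixed label and for which, for each $i$, the function $\operatorname{key}_i\circ h$ is constant on every dyadic interval of length $2^i$.

Queries have *levels* $-1,0,\dots,\nu$. A query of level $i$ specifies *passwords* $j_{i+1},\dots,j_\nu\in\mathbb Z_q$. It returns $0$ unless $\operatorname{key}_{i'}(y)=j_{i'}$ for all $i'>i$. If the passwords are correct, then:

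- a query of level $i\ge0$ tests whether $a_{i,p}=a$ and $u_{i,p}\in V$, for specified $p$, $a$ and $V\subseteq\mathbb Z_q$;
- a query of level $-1$ tests membership in an arbitrary specified set of labels.

Let $\mathcal Q_n$ be the resulting family of subsets of $\mathcal Y$. We fix one description for each of its members.

**Lemma 6.8.** *The pair $(\mathcal H_n,\mathcal Q_n)$ has query dimension $O(n\log K)$.*

*Proof.* Consider a witness on $S$. The anchor contributes zero. For $x\in S\cap[n]$, let $i(x)$ be the largest $i$ with $B_i(x)\cap S=\{x\}$. The intervals $B_{i(x)}(x)$ are disjoint, so $\sum_x2^{i(x)}\le n$.

Along an $x$-line, all keys above layer $i(x)$ are fixed by the other coordinates. We can identify a label on this line by working through the layers $i=i(x),\dots,0$. For each share, try all $2^i$ locations and then find its value by binary search. This reveals the next password. Finish with a binary search at level $-1$.

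The resulting tree has depth $O(w2^{i(x)}+\log K)$, which bounds $r_x(W)$. Summing over $x$ and using $w\le\log_2K$ proves the lemma. ∎

*Proof of Theorem 6.2.* Here $M=\beta n/(2\varepsilon)$. Suppose that $\mathbf k$ contains no $(n,M)$-staircase.

*Dividing the schedule.* Define consecutive *periods* $i=\nu,\nu-1,\dots,0$. Call a round of period $i$ *long* if $k_t\ge2^i$, and *short* otherwise. Period $i$ ends after $\lceil M/2^i\rceil$ long rounds, or when the schedule ends. All periods before a nonempty period are complete steps. Since there is no staircase,
$$
\sum_{t\text{ in period }i}\min\{k_t,2^i\}<M2^i\qquad\text{for every }i. \tag{6.2}
$$
In particular, period $0$ has fewer than $M$ rounds, so the periods exhaust the schedule.

*The distribution.* Give each $x\in[n]$ mass $2\varepsilon/n$, and give the rest to the anchor. Draw $h^*$ uniformly from $\mathcal H_n$. Fix $x\in[n]$ and write $B_i=B_i(x)$. We show that $\Pr[\widehat h(x)=h^*(x)]\le1/4$.

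Regard the final prediction as one extra query of level $-1$, asked at $x$ at the end of period $0$, whose passwords are the keys of $\widehat h(x)$. Let $F_i$ be the event that, by the end of period $i$, the learner has asked at an instance of $B_i$ a query of level below $i$ whose passwords $j_i,\dots,j_\nu$ are all correct. Put $F_{\nu+1}=\varnothing$. A correct prediction implies $F_0$, so
$$
\Pr[\widehat h(x)=h^*(x)]\le\sum_{i=0}^\nu\Pr[F_i\setminus F_{i+1}]. \tag{6.3}
$$

*One period.* Fix $i$ and put $s=2^i$. The probability that a long round of period $i$ draws an instance of $B_i$ is at most
$$
\lceil M/s\rceil\cdot\frac{2\varepsilon s}n\le\beta+\frac{2\varepsilon s}n. \tag{6.4}
$$
For $z\in B_i$, let $Z_z$ be the sum of $k_t$ over the short rounds of period $i$ with $x_t=z$. By (6.2), $\mathbf EZ_z\le\beta s$.

Condition on an instance sequence with no long round as in (6.4). Condition also on the learner's randomness and on all of the target except layer $i$ on $B_i$. The remaining randomness consists of a uniform key $j^*$, independent uniform locations, and, independently at each $z\in B_i$, shares that are uniform subject to summing to $j^*$.

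Call a query *live* if it is asked in $B_i$, has level at most $i$, and has correct passwords above layer $i$. The conditioning determines the responses to all other queries. It therefore determines the run up to the first live query. If that query precedes period $i$, then $F_{i+1}$ holds, and there is nothing to bound. Otherwise, $F_i$ requires that during period $i$ a live query of level below $i$ *guesses the key*, meaning that $j_i=j^*$.

Say that a live query of level $i$ *opens* share $p$ at $z$ if it is asked at $z$ and names that share's location. Compare the run through period $i$ with an ideal run, in which all the remaining shares are uniform and independent of each other and of $j^*$, and live queries of level below $i$ return $0$.

Any $w-1$ of the real shares at an instance are uniform and independent of $j^*$. By sampling each share when it is first opened, we can couple the two runs until the key is guessed or all $w$ shares at one instance are opened. It suffices to bound these two events in the ideal run.

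The ideal run is independent of $j^*$, so it guesses the key with probability at most $(1+\sum_zZ_z)/q$.

For the second event, fix $z$ and all randomness except the $w$ locations at $z$. Suppose that all $w$ shares at $z$ are opened. If we know which $w$ of the at most $Z_z$ queries at $z$ are first openings, we can simulate the run and read off all the locations. So this event occurs for at most $\binom{Z_z}w$ of the $s^w$ location vectors. Its probability is at most
$$
\binom{Z_z}ws^{-w}\le\frac{(Z_z/s)^w}{w!}\le2^{-w}e^{2Z_z/s}.
$$

Now average over instance sequences. Short rounds have $k_t<s$, and $e^{2u}-1\le7u$ on $[0,1]$. Independence of the rounds gives
$$
\mathbf Ee^{2Z_z/s}\le e^{7\mathbf EZ_z/s}\le e^{7\beta}\le2 .
$$
Together with (6.4), this yields
$$
\Pr[F_i\setminus F_{i+1}]\le\beta+\frac{2\varepsilon s}n+\frac{1+\beta n^2}q+2n2^{-w}\le3\beta+\frac{2\varepsilon s}n .
$$

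*Summing over periods.* By (6.3), the prediction at $x$ is correct with probability at most $3/32+4\varepsilon<1/4$. The mass of correctly classified instances in $[n]$ therefore has mean at most $\varepsilon/2$. Error at most $\varepsilon$ requires this mass to be at least $\varepsilon$, which has probability at most $1/2$. Hence the learner fails with probability at least $1/2$ on some fixed target. ∎

### 6.3 Proofs of the corollaries

*Proof of Corollary 6.3.* Take $M=\kappa^cD\ln(1/\delta)/\varepsilon\ge n_0$ and $T=\lceil4M\rceil$. For each power of two $s\le n_0$, the rounds $T/(2s)<t\le T/s$ of the harmonic schedule have $k_t\ge s$. There are at least $T/(2s)-1\ge M/s$ of them. These intervals form an $(n_0,M)$-staircase with a landing of height one, so Theorem 6.1 applies. The budget is at most
$$
T+\int_0^T\min\{2K,T/t\}\,dt=T(2+\ln(2K)).
$$

The lower bound is the argument of [HMS26], counting queries in place of visits. Take a witness of cost $D$ on at least two instances. Choose an instance with the smallest $r_x$ as the anchor, so that the other costs sum to some $R\ge D/2$. Fix a value taken at the anchor, and draw the target uniformly from the members of the witness with that value. Give each other instance mass $8\varepsilon r_x/R$, and give the anchor the rest.

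Fix a non-anchor $x$ with $r_x>0$, and let $Z_x=\sum_tk_t\mathbf 1\{x_t=x\}$. Condition on the instance sequence, the learner's randomness and all other labels. The prediction at $x$ is then computed by a tree of depth at most $Z_x$, and the label is uniform on a line $L$ with $\rho(L)\ge r_x$. This tree has at most $1+Z_x|L|/r_x$ cells on $L$, and it is correct on at most one label per cell. Since $|L|\ge2$, the error probability at $x$ is at least
$$
\frac12-\frac{\mathbf EZ_x}{r_x}=\frac12-\frac{8\varepsilon|\mathbf k|}R .
$$
If $|\mathbf k|\le D/(128\varepsilon)$, this is at least $3/8$. The error away from the anchor then lies in $[0,8\varepsilon]$ and has mean at least $3\varepsilon$. It exceeds $\varepsilon$ with probability at least $2/7>\delta$. ∎

*Proof of Corollary 6.4.* Consider the staircase given by Theorem 6.2. If its landing has height $n$, the landing alone has budget at least $Mn$. Otherwise its first step contains a round with $k_t\ge n$, so by hypothesis $\mathbf k$ is nondecreasing. The landing comes later and has at least $M$ rounds, each with $k_t\ge n$. Again $|\mathbf k|\ge Mn$. ∎

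## 7 Discussion

The query dimension determines, up to logarithmic factors, the number of queries needed for learning once they may be divided unevenly among the examples. The division can be fixed before any data are seen, and it depends on the pair only through $D$ and $K$.

The staircase criterion concerns the worst pair of a given dimension. Particular pairs, such as those with singleton or balanced queries, can be learned by schedules without a staircase. We have not optimized the logarithmic factors: the proof of Theorem 6.1 gives $M=O(\kappa^{33}D\ln(1/\delta)/\varepsilon)$. It remains open to find the right exponent, and to decide whether a single shape of schedule is also nearly optimal in the agnostic setting.

## Appendix A. Learning-Theoretic Background

*Proof of Lemma 5.3.* Part (a) follows [HMMS26b], and part (b) follows [Pab26]. We may assume that $d$ is an integer. At each instance, identify the possible values with a subset of $\{0,\dots,K-1\}$.

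**A spanning set.** The monomials $\prod_{x\in S}y_x^{e_x}$ with $0\le e_x<K$ span the real functions on $\mathcal F_S$. Call $x$ *heavy* in a monomial if $e_x\ge\ell(x)$. We claim that the monomials with at most $d$ heavy coordinates already span.

Consider a monomial whose heavy set $I$ has more than $d$ elements. Since $\mathcal F_I$ contains no $\ell$-box, we can order it as $v_1,v_2,\dots$ so that, within $\{v_a,v_{a+1},\dots\}$, some $x_a$-line through $v_a$ has at most $\ell(x_a)$ labels.

Interpolation gives a polynomial in the variables of $I$ that equals one at $v_a$ and vanishes at all later members. It can be chosen with degree below $\ell(x_a)$ in $y_{x_a}$ and below $K$ in the other variables. These polynomials form a triangular system, so they span the functions on $\mathcal F_I$. Expanding the $I$-part of our monomial in them expresses it, on $\mathcal F_S$, through monomials with fewer heavy coordinates. Induction proves the claim, and counting these monomials proves (a).

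**Choosing the lists.** Now view an $x$-line of $\mathcal F_S$ as a set of functions, and give it capacity $\ell(L):=\ell(x)$. For $V\subseteq\mathcal F_S$, choose a basis of the functions on $V$ from the spanning monomials.

On every $x$-line, a basis element that is not heavy at $x$ is a polynomial of degree below $\ell(x)$. The number of such basis elements is therefore at most $\sum_{x\text{-lines }L}\min\{|L\cap V|,\ell(L)\}$. Summing over $x$ gives
$$
\sum_{L}\min\{|L\cap V|,\ell(L)\}\ge(|S|-d)|V|. \tag{A.1}
$$

Suppose that $|S|>d$. Form a network with an edge of capacity $|S|-d$ from the source to each function, an edge of capacity one from each function to each of its lines, and an edge of capacity $\ell(L)$ from each line to the sink. By (A.1), every cut has capacity at least $(|S|-d)|\mathcal F_S|$. An integral maximum flow thus lets each line select at most $\ell(L)$ members, in such a way that every function is unselected in at most $d$ directions. For $|S|\le d$, the empty selection has this property. Fix one such selection for every $S$.

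If $x$ is in the domain of $f$, put $\Lambda_f(x)=\{f(x)\}$. Otherwise let $\Lambda_f(x)$ be the set of values at $x$ selected by the $x$-line extending $f$, or the empty set if there is no such line.

Finally, condition on the multiset $\{X_1,\dots,X_m,X\}$, which determines $f^+$. If $f^+\in\mathcal F$, then at most $d$ choices of the held-out point lie in $Z$ and cause an error, since repeated points are predicted correctly. Exchangeability proves (b). ∎
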